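# DIC Overfits and WAIC Does Not: First-Order Asymptotics for Dimension Selection in Dense Bayesian Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of a Bayesian latent space model is usually chosen by comparing AIC, DIC, WAIC or cross-validation scores. The standard justifications of these criteria do not apply, because the number of parameters grows with the network and an over-specified model is singular. We compute the criteria to first order in the joint latent space model for a binary network with $n$ nodes and $q$ node attributes. We assume a dense, correctly specified model with non-degenerate positions of fixed dimension, $q\le(1-c)n$ for some $c>0$, known dispersions, and Gaussian priors truncated to a large bounded set. AIC and DIC are evaluated at the aligned posterior mean. Up to $o_P(n)$, each superfluous dimension raises WAIC, leave-one-out cross-validation and AIC by $(n+q)/2$, and **lowers** DIC by the same amount. These constants depend neither on the true parameters nor on the attribute types. Over a fixed range of candidates, the first three criteria are therefore consistent, whereas DIC selects the true dimension with vanishing probability whenever a larger one is offered. Evaluating DIC at the posterior mean of the natural parameters restores consistency. Both effects arise because the posterior locks superfluous dimensions onto the noise: in these dimensions, independent draws have limiting canonical correlation $1/2$.

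## 1 Introduction

Relational data in psychology and the social sciences often come with many measurements on each individual. Latent space models explain the ties through unobserved positions (Hoff et al., 2002; Ma et al., 2020), and joint latent space models (JLSMs) let the same positions explain the attributes (Zhang et al., 2022). Since the coordinates are interpreted as traits, their number is itself a substantive conclusion.

In Bayesian practice this number is commonly chosen with the deviance information criterion (DIC; Spiegelhalter et al., 2002), the widely applicable information criterion (WAIC; Watanabe, 2010), AIC or cross-validation. Lee et al. (2026) give a recent example. Loyal and Chen (2025) and Lv, Tang and Zhang (2025) propose spike-and-slab priors as an alternative. The latter authors object that the effective number of parameters is unclear in these models and that network dependence undermines cross-validation. Their simulations also show an unexplained pattern: DIC persistently selects too many dimensions, AIC works well, and WAIC overshoots in small samples.

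Existing theory does not account for this pattern. In regular models of fixed size, AIC and leave-one-out cross-validation are inconsistent (Shao, 1993). Singular learning theory shows that WAIC is asymptotically unbiased where DIC need not be, but it fixes the number of parameters (Aoyagi and Watanabe, 2005; Watanabe, 2010). The sensitivity of DIC to parametrization is well documented (Celeux et al., 2006; Xiao and Rabe-Hesketh, 2026). High-dimensional results concern maximized likelihoods (Bai et al., 2018; Chen and Li, 2022; Mukherjee, 2023) or data splitting with point estimators (Li et al., 2020; Wang and Wang, 2026). We know of no result that determines what the posterior-based criteria select in a latent space network model.

In this work, we answer that question by analyzing the posterior of an over-specified JLSM. The closest precedent is the spherical Sherrington–Kirkpatrick model (Kosterlitz et al., 1976; Baik and Lee, 2016). It describes one superfluous dimension under homogeneous Gaussian noise with no nuisance parameters; see Pourkamali and Macris (2022) for the related estimation problem and Subag (2023) for multi-species models. A JLSM has discrete data, unequal variances, several superfluous dimensions and order $n$ nuisance parameters. We show that none of these affects the limit. The proof uses a doubly stochastic rescaling of the variances, a device that Landa et al. (2022) applied to spectral rank estimation.

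For dense networks with fewer attributes than nodes, and under the other conditions of Section 4, there are three contributions. (1) We obtain the leading terms of the criteria, their effective numbers of parameters, and the estimation risk. (2) We prove that WAIC, leave-one-out cross-validation and AIC are consistent, that DIC is not, and that a change of plug-in estimate repairs DIC. (3) We show that superfluous dimensions are reproducible across posterior draws although they are absent from the true model.

Section 2 presents the model and Section 3 the criteria. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 The Joint Latent Space Model

Node $i\le n$ has a position $z_i\in\mathbb R^k$, and attribute $j\le q$ has a loading vector $\beta_j\in\mathbb R^k$. These are the rows of $Z$ and $B$. Put $N=n+q$. The choice $q=0$ gives the network-only model.

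**Network model.** For $i<i'$, the edge $A_{ii'}$ is Bernoulli with log-odds $\alpha_i+\alpha_{i'}+z_i^\top z_{i'}$.

**Node attribute model.** The attribute $Y_{ij}$ has natural parameter $\gamma_j+\beta_j^\top z_i$. Each attribute is Bernoulli, Poisson, or Gaussian with known variance $\phi_j$, and types may be mixed.

All observations are independent given $\eta=(\alpha,\gamma,Z,B)$. We index them by $e$, collect their natural parameters in $\Theta=\Theta(\eta)$, and write the log-likelihood as $\ell(\Theta)=\sum_e\ell_e(\Theta_e)$. It is invariant under a common orthogonal transformation of $Z$ and $B$, and under the translations
$$z_i\mapsto z_i+t,\qquad \alpha_i\mapsto\alpha_i-t^\top z_i-|t|^2/2,\qquad\gamma_j\mapsto\gamma_j-t^\top\beta_j .$$
We call the compositions of these maps *rigid motions*.

Under the prior, all coordinates are independent centered Gaussians, with fixed variances $\sigma_\alpha^2,\sigma_\gamma^2,\sigma_Z^2,\sigma_B^2$, conditioned on $|\alpha_i|,|\gamma_j|,|z_i|,|\beta_j|\le R$. Apart from the truncation and the known $\phi_j$, this is the benchmark model to which Lv, Tang and Zhang (2025) apply the criteria.

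## 3 Dimension Selection via Information Criteria

Fix a candidate dimension $k$. Let $\Pi$ be the posterior and $\langle\cdot\rangle$ the exact posterior expectation. Let $\langle\cdot\rangle_{-e}$ be the posterior expectation with observation $e$ omitted.

Draws must be aligned before they are averaged. We translate each draw so that $Z$ is centered. We then apply to $Z$ and $B$ the orthogonal matrix that minimizes $\|ZO-Z^{\rm ref}\|_F$, where $Z^{\rm ref}$ is one further centered posterior draw. Let $\hat\eta$ be the mean of the aligned draws. There are two natural plug-in estimates,
$$\hat\Theta=\Theta(\hat\eta)\qquad\text{and}\qquad\bar\Theta=\langle\Theta\rangle .$$
The criteria are
$$\begin{aligned}
\mathrm{AIC}&=-2\ell(\hat\Theta)+2(k+1)N,\\
\mathrm{DIC}&=-2\ell(\hat\Theta)+2p_{\rm DIC},&p_{\rm DIC}&=2\{\ell(\hat\Theta)-\langle\ell\rangle\},\\
\mathrm{WAIC}&=-2\sum_e\log\langle \exp\ell_e\rangle+2p_{\rm WAIC},&p_{\rm WAIC}&=\sum_e\mathrm{Var}_\Pi(\ell_e),\\
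\mathrm{LOO}&=-2\sum_e\log\langle \exp\ell_e\rangle_{-e}=2\sum_e\log\langle \exp(-\ell_e)\rangle .
\end{aligned}$$
We write $\mathrm{DIC}_\Theta$ for DIC with $\bar\Theta$ in place of $\hat\Theta$ in both occurrences. Each criterion selects its minimizer over $\{0,\dots,k_{\max}\}$, where $k_{\max}$ is fixed.

## 4 Theoretical Guarantees

The data are generated from the model with a fixed dimension $k_0\ge0$ and deterministic parameters $\eta_0$, which may vary with $n$. For constants $c_0,R_0>0$ we assume the following.

- **(A1) Growth.** $0\le q\le(1-c_0)n$.
- **(A2) Boundedness.** All coordinates of $\eta_0$, and all $\phi_j$ and $1/\phi_j$, are at most $R_0$ in absolute value. In particular, the network is dense.
- **(A3) Non-degeneracy.** The smallest singular value of $[\mathbf 1_n,Z_0]$ is at least $c_0\sqrt n$.
- **(A4) Truncation.** $R$ is fixed and exceeds a constant determined by $c_0,R_0,k_{\max}$ and the prior variances.

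Write $\Theta_0=\Theta(\eta_0)$ and $\ell_0=\ell(\Theta_0)$. Let $\mathrm{KL}(\Theta)$ be the Kullback–Leibler divergence $\mathrm{KL}(P_{\Theta_0}\|P_\Theta)$ for the whole data set.

### 4.1 Effective Number of Parameters

**Theorem 1 (First-Order Expansion of the Criteria).** *Assume (A1)–(A4) and let $k_0\le k\le k_{\max}$. Put $r=k_0+1$ and $m=k-k_0$. After division by $N$, each quantity below converges in probability to the stated limit.*

| Quantity | Limit |
|---|---|
| $\langle\ell\rangle-\ell_0$ | $m/2$ |
| $\ell(\hat\Theta)-\ell_0$ | $r/2+3m/4$ |
| $\ell(\bar\Theta)-\ell_0$ | $r/2+5m/4$ |
| $p_{\rm DIC}$ | $r+m/2$ |
| $p_{\rm WAIC}$ | $r+3m/2$ |
| $2\,\mathrm{KL}(\hat\Theta)$ and $2\,\mathrm{KL}(\bar\Theta)$ | $r+m/2$ |
| $2\ell_0$ plus any of WAIC, LOO, AIC, $\mathrm{DIC}_\Theta$ | $r+m/2$ |
| $2\ell_0+\mathrm{DIC}$ | $r-m/2$ |

The intercepts and each true dimension count as $N$ parameters under every definition. A superfluous dimension counts as $N/2$ for DIC, $N$ for AIC and $3N/2$ for WAIC. It adds half as much estimation risk as a true dimension. Four of the criteria track that risk, and DIC gives its increase the wrong sign.

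### 4.2 Consistency of Latent Dimension Selection

**Theorem 2 (Selection).** *Assume (A1)–(A4) and $k_{\max}>k_0$.*

*(a) Each of WAIC, LOO, AIC and $\mathrm{DIC}_\Theta$ selects $k_0$ with probability tending to one.*

*(b) With probability tending to one, $\mathrm{DIC}(k_0)>\mathrm{DIC}(k_0+1)>\dots>\mathrm{DIC}(k_{\max})$. In particular, the probability that DIC selects $k_0$ tends to zero.*

**Remark 1.** Theorem 2 also holds when the alignment reference is chosen by an arbitrary rule among polynomially many posterior draws, for example as the draw of highest posterior density.

Theorem 2 agrees with the pattern that Lv, Tang and Zhang (2025) observed at $q=n/5$. The comparison is qualitative, since their implementation is not identical to our setting. Their cross-validation holds out whole nodes and is not covered here.

### 4.3 Posterior Geometry of Superfluous Dimensions

Center $Z_0$. Center a posterior draw and rotate it so that $Z=[Z_1,Z_2]$, where $Z_2$ has $m$ columns and
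$$\mathbf 1^\top Z=0,\qquad Z_0^\top Z_2=0,\qquad Z_0^\top Z_1\text{ is symmetric positive semidefinite}.\tag{1}$$
A singular value decomposition of $Z_0^\top Z$ shows that this is always possible.

**Theorem 3 (Reproducibility of Superfluous Dimensions).** *In the setting of Theorem 1, let $m\ge1$. There are deterministic $a_N\asymp1$ such that $Z_2^\top Z_2=2a_N\sqrt N\{I_m+o_P(1)\}$. For two independent draws from the same posterior, all $m$ canonical correlations between $Z_2$ and $Z_2'$ converge in probability to $1/2$.*

Agreement between independent chains is therefore no evidence that a dimension is real.

The proof also shows where the constants come from. Half of the squared norm of a superfluous column lies along the leading eigenvectors of the rescaled noise, and the other half fluctuates from draw to draw. Averaging $Z$ discards the fluctuating half, although that half contributes $N/2$ to $\ell(\bar\Theta)$. This is the whole first-order difference between DIC and $\mathrm{DIC}_\Theta$.

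## 5 Conclusion

Under (A1)–(A4), leaving out single entries is a consistent way to choose the latent dimension, and so is WAIC. DIC computed from averaged positions fails with probability tending to one. It is repaired by averaging the natural parameters instead, which requires no further sampling.

The results do not cover sparse networks, $q\ge n$, untruncated priors, unknown dispersions, or true dimensions of vanishing strength. We expect different constants for $q>n$, because the rescaling in Lemma S1 then does not exist.

---

# Supplementary Material: Theoretical Details and Proofs

## S.1 Preliminaries

### Notation

Constants $C,c>0$ depend only on the constants in (A1)–(A4), the prior and $k_{\max}$. "Whp" means with probability tending to one. We write $\|\cdot\|$ for the operator norm and $\bullet$ for the entrywise inner product of two arrays. The symbol $o_\epsilon(N)$ denotes a quantity whose ratio to $N$ vanishes as $N\to\infty$ and then $\epsilon\to0$. Every limit may be checked along sub-subsequences, so we pass to subsequences freely. If $m$, $k_0$ or $q$ is zero, the corresponding blocks are empty. Until Section S.4 we assume $k\ge k_0$.

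Treat attribute $j$ as *unit* $n+j$, with $(\alpha_{n+j},z_{n+j})=(\gamma_j,\beta_j)$, and let $\iota_a=1\{a\le n\}$. Then $\Theta$ extends to the $N\times N$ matrix
$$\Theta_{ab}=\alpha_a\iota_b+\iota_a\alpha_b+z_a^\top z_b .$$
The observed pairs are $e=(a,b)$ with $a<b$ and $a\le n$. Let $D=\Theta-\Theta_0$.

Let $\xi_e=\ell_e'(\Theta_{0,e})$ and $w_e=\mathrm{Var}(\xi_e)$. Extend both symmetrically, with zeros at unobserved pairs. The $\xi_e$ are independent and centered, $w_e\asymp1$, and $E\exp(t|\xi_e|)\le C_t$ for every $t$. For bounded $D_e$,
$$L_e:=\ell_e(\Theta_e)-\ell_e(\Theta_{0,e})=\xi_eD_e-\mathrm{KL}_e,\qquad \mathrm{KL}_e\asymp D_e^2,\qquad \mathrm{KL}_e=\tfrac12w_eD_e^2+O(|D_e|^3).\tag{S1}$$

**Lemma S1 (Scaling).** *There are $d_a\asymp1$ such that the matrix $S$ with entries $s_{ab}=d_a^2d_b^2w_{ab}/N$ is doubly stochastic. Moreover, $\|S|_{\mathbf 1^\perp}\|\le1-c$.*

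*Proof.* Let $s^0_{ab}$ equal $1/n$ on node–attribute pairs and $(n-q)/\{n(n-1)\}$ on pairs of distinct nodes. This matrix is doubly stochastic. The function
$$\sum_{e=(a,b)}\{w_e\exp(t_a+t_b)/N-s_e^0(t_a+t_b)\}$$
is coercive, because the sums $t_a+t_b$ determine $t$. At its minimizer, $d_a^2=\exp(t_a)$ gives unit row sums.

Row $a$ yields $\sum_{b\le n,\,b\ne a}d_b^2\le CN/d_a^2$. The node–node block of $S$ has total mass $n-q$, of which at most $2$ involves $a$. Hence $n-q-2\le CN/d_a^4$, and (A1) gives $d_a\le C$. The row sums then give $d_a\ge c$. The last claim follows from $(S^2)_{ab}\ge c/N$. ∎

### Coordinates

After a rigid motion we may assume that $Z_0$ is centered. Define $\delta_a\in\mathbb R^r$, $u_a\in\mathbb R^m$ and $x_a\in\mathbb R^r$ by
$$(\alpha_a,z_a)=(\alpha_{0a},z_{0a},0)+d_a(N^{-1/2}\delta_a,\ N^{-1/4}u_a),\qquad x_a=(\iota_a,z_{0a})/d_a .$$
These are the rows of $\delta$, $U$ and $X$. We call $(U,\delta)$ a *configuration*. Every parameter vector considered below has bounded coordinates, so
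$$|u_a|\le CN^{1/4},\qquad|\delta_a|\le CN^{1/2}.\tag{S2}$$
Posterior draws are put in the form (1) unless stated otherwise.

Set
$$H_{ab}=\frac{d_ad_b\xi_{ab}}{\sqrt N},\qquad M_{ab}=\frac{\sqrt N D_{ab}}{d_ad_b}=u_a^\top u_b+\delta_a^\top x_b+x_a^\top\delta_b+N^{-1/2}\delta_a^\top\mathrm{diag}(0,I_{k_0})\delta_b .$$
Then $EH_{ab}^2=s_{ab}$, $\sum_e\xi_eD_e=\frac12H\bullet M$ and $\sum_ew_eD_e^2=\frac12\sum_{a,b}s_{ab}M_{ab}^2$. Suppose $\|U\|_F^2+\|\delta\|_F^2\le CN$ and $\|H\|\le C$. The last term of $M$ then has bounded rank and Frobenius norm $O(\sqrt N)$, so it changes both sums by $O(\sqrt N)$. We omit it from such sums.

Let
$$y=HX,\qquad J_a=\sum_bs_{ab}x_bx_b^\top,\qquad\delta_a^\star=J_a^{-1}y_a,$$
and let $J$ act on $\delta$ row by row. By (A3), $cI\preceq J_a\preceq CI$. The variable $y\bullet\delta^\star$ has mean $rN$ and variance $O(N)$. Bernstein's inequality gives $\max_a|y_a|\le\log^2N$ whp. Define
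$$\mathcal I_0=\int\exp(\delta\bullet y-\tfrac12\delta\bullet J\delta)\,d\delta,\qquad\mathcal I=\mathcal I_0\,(2\pi)^{mN/2}\exp(3mN/4).$$
For a family $Q=(Q_a)$ of $m\times m$ matrices, write $(SQ)_a=\sum_bs_{ab}Q_b$. We identify such a family with a block-diagonal operator on $\mathbb R^{N\times m}$, on which $H$ acts by left multiplication.

### Partitions

Given a small $\epsilon>0$, group the units by type and by the approximate value of $(d_a,\alpha_{0a},z_{0a},\phi_a)$. This gives $O_\epsilon(1)$ *cells* with the following properties.

- There are cell-constant $\bar x_a$ with $|x_a-\bar x_a|\le\epsilon$, and $d_a$ varies by at most $\epsilon$ in each cell.
- There is a symmetric $\bar S$, constant on products of cells, with $|s_{ab}-\bar s_{ab}|\le\epsilon/N$ for $a\ne b$.
- We have $\bar s_{ab}\asymp1/N$ if $a$ or $b$ is a node, including when $a=b$, and $\bar s_{ab}=0$ otherwise.

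A *weight* is a deterministic vector $\chi$ with bounded entries. We may also require a given weight to vary by at most $\epsilon$ in each cell. Along a subsequence the cell proportions converge. Let $T_0$ be the union of the cells whose limiting proportion is zero, so that $|T_0|=o(N)$.

If $\|U\|_F^2+\|\delta\|_F^2\le CN$, replacing $(S,X)$ by $(\bar S,\bar X)$ changes the two sums above by $O(\epsilon N)$. The diagonal terms contribute only $O(\sqrt N)$, by (S2).

## S.2 Technical Lemmas

**Outline of proofs.**

1. Lemmas S2 and S3 supply the random matrix estimates, and Lemma S4 expands the likelihood.
2. Lemma S5 bounds the normalizing constant from below and localizes the posterior.
3. Lemma S6 proves the matching upper bound. It shows that the posterior is dominated by an explicit Gaussian law up to an arbitrarily small exponential factor.
4. That domination bounds the overlap of two draws from above. In Lemma S7, a leave-one-out identity shows that the bound is attained.

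We use the matrix concentration inequality of Bandeira et al. (2023) and Brailovskaya and van Handel (2024), combined with the formula of Lehner (1999). Let $\mathcal X$ be a sum of independent centered symmetric $p\times p$ matrices, each of norm at most $\rho$. Let $\sigma^2=\|E\mathcal X^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$. For deterministic symmetric $A_0$, with probability at least $1-2p\exp(-t)$,
$$\begin{aligned}\lambda_{\max}(A_0+\mathcal X)\le{}&\inf_{W\succ0}\lambda_{\max}(A_0+W^{-1}+E[\mathcal XW\mathcal X])\\&+C\{(v\sigma)^{1/2}\log^{3/4}p+vt^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\}.\end{aligned}\tag{S3}$$

**Lemma S2 (Uniform matrix inequality).** *Consider at most $\exp(N^{0.9})$ deterministic pairs $(\mathcal L,W)$. Here $\mathcal L$ maps linearly into symmetric matrices of size $O(N)$, $\|\mathcal L(A)\|_F\le C\|A\|_F$, $\|E\mathcal L(H)^2\|\le C$, and $0\prec W\preceq NI$. With probability at least $1-N^{-10}$, uniformly over the pairs,*
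$$\mathcal L(H)\preceq W^{-1}+E[\mathcal L(H)W\mathcal L(H)]+o(1)I .$$

*Proof.* Condition on $\max_e|\xi_e|\le\log^2N$. This preserves independence. The excluded probability and the changes in means and variances are smaller than every power of $N$.

Apply (S3) with $A_0=-W^{-1}-E[\mathcal L(H)W\mathcal L(H)]$ and $t=2\log N$. Since $v,\rho\le CN^{-1/2}\log^2N$, the median of $\lambda_{\max}(A_0+\mathcal L(H))$ is at most $o(1)$. This eigenvalue is a convex, $CN^{-1/2}$-Lipschitz function of $\xi$. By the convex concentration inequality of Talagrand (1996), it exceeds its median by $N^{-1/40}$ with probability at most $4\exp(-cN^{0.95}/\log^4N)$. A union bound completes the proof. ∎

Taking $\mathcal L(H)=\pm H$ and $W=I$ gives $\|H\|\le2+o(1)$ whp, and also $E\|H\|^2\le C$.

**Lemma S3 (Determinant).** *Let $Q_a,\Sigma_a$ be deterministic symmetric matrices with eigenvalues in $[1/L,L]$, and suppose $Q_a(S\Sigma)_aQ_a\preceq(1-1/L)\Sigma_a$ for all $a$. Put $K=Q^{-1}+SQ+\epsilon'I$. For every sufficiently small fixed $\epsilon'>0$, whp $K-H\succeq\epsilon'I/2$, the diagonal blocks of $(K-H)^{-1}$ are $Q_a+O_L(\epsilon')$, and*
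$$\log\det(K-H)=-\sum_a\log\det Q_a+\tfrac12Q\bullet SQ+O_L(\sqrt{\epsilon'}N).$$

*Proof.* For $t\in[0,1]$ let $K_t=Q^{-1}+t^2SQ+\epsilon'I$ and $\Gamma=(K_t-tH)^{-1}$. We have $E[HQH]=SQ$. Lemma S2 on a grid of values of $t$ therefore gives $K_t-tH\succeq\epsilon'I/2$ for all $t$. The same bound holds for principal minors.

Let $\Gamma^{(a)}$ be the inverse with unit $a$ removed. The Schur complement formula gives
$$\Gamma_{aa}^{-1}=K_{t,a}-t^2\sum_{b,b'}H_{ab}H_{ab'}\Gamma^{(a)}_{bb'}=K_{t,a}-t^2\sum_bs_{ab}\Gamma_{bb}+o(1),$$
uniformly in $a$ and $t$. The second equality uses the concentration of quadratic forms in the independent row $a$, and the fact that $\Gamma-\Gamma^{(a)}$ has bounded rank and norm.

Let $\Delta_a=Q_a-\Gamma_{aa}$ and $|\Delta|=\max_a\|\Sigma_a^{-1/2}\Delta_a\Sigma_a^{-1/2}\|$. While $|\Delta|$ is small, inverting the last display gives
$$\Delta_a=t^2Q_a(S\Delta)_aQ_a+O_L(|\Delta|^2+\epsilon').$$
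Thus $|\Delta|\le(1-1/L)|\Delta|+C_L(|\Delta|^2+\epsilon')$. At $t=0$ we have $|\Delta|=O_L(\epsilon')$, and by continuity this persists on $[0,1]$.

The identity $t\operatorname{tr}(\Gamma H)=\operatorname{tr}(\Gamma K_t)-mN$ now gives
$$\frac{d}{dt}\log\det(K_t-tH)=t\,Q\bullet SQ+O_L(\epsilon'N/t).$$
Integrate this over $[\sqrt{\epsilon'},1]$. On $[0,\sqrt{\epsilon'}]$ the derivative is $O_L(N)$. ∎

Let $\mu$ be the semicircle law on $[-2,2]$. Lemma S3 with a constant scalar $Q_a\in(0,1)$ identifies the Stieltjes transform of the spectral measure of $H$ at each coordinate. Hence, for $f$ bounded and piecewise continuous near $[-2,2]$,
$$\max_a\Big|f(H)_{aa}-\int f\,d\mu\Big|\to0\quad\text{in probability}.\tag{S4}$$
We will use $\int(2-\lambda)^{-1}d\mu=1$ and $\int\log(2-\lambda)\,d\mu=\frac12$.

Call a random configuration *regular* if whp it satisfies (S2) and $\|U\|_F^2+\|\delta\|_F^2\le CN$, and if, for every weight $\chi$,
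$$\sum_a|u_a|^3=o_P(N^{5/4}),\qquad\sum_a|\delta_a|^3=o_P(N^{3/2}),\qquad\sum_a\chi_a(u_a,\delta_a)=o_P(N).$$
Say that $U$ and $U'$ have *overlap* $\Phi$ if $\sum_a\chi_a(u_au_a'^\top-\Phi)=o_P(N)$ for every weight. The matrix $\Phi$ may be random.

**Lemma S4 (Expansion).** *A regular configuration satisfies $\sum_{a,b}|D_{ab}|^3=o_P(N)$. For two regular configurations, possibly equal, the following hold up to $o_P(N)$:*
$$\begin{gathered}
\mathrm{KL}(\Theta)=\tfrac12\sum_ew_eD_e^2,\qquad\sum_e\xi_eD_e=\delta\bullet y+\tfrac12U\bullet HU,\\
\sum_ew_eD_eD_e'=\delta\bullet J\delta'+\tfrac12\sum_{a,b}s_{ab}\,(u_au_a'^\top)\bullet(u_bu_b'^\top).
\end{gathered}$$
*If $U$ and $U'$ have overlap $\Phi$, the last term is $\frac12N\|\Phi\|_F^2+o_P(N)$.*

*Proof.* By (S2),
$$\sum_{a,b}|D_{ab}|^3\le CN^{-3/2}\Big\{\Big(\sum_a|u_a|^3\Big)^2+N\sum_a|\delta_a|^3\Big\}=o_P(N).$$
The first formula follows from (S1), and the second from the definition of $M$.

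For the third, pass to $(\bar S,\bar X)$ and expand $M_{ab}M'_{ab}$. Each term not displayed is $O(1)$ times a cell sum of $u$, $u'$, $\delta$ or $\delta'$, and so is $o_P(N)$. The overlap formula follows in the same way from the cell sums of $u_au_a'^\top$. Finally let $\epsilon\to0$. ∎

For a set $\mathcal B$ of configurations, let $\mathcal B^+$ be its Euclidean neighborhood of radius $1/N$ in the space of all $(U,\delta)$. Let $\mathcal G$ be the set of configurations of the form (1) that arise from the prior support and satisfy $\|U\|_F^2+\|\delta\|_F^2\le C_1N$.

**Lemma S5 (Normalization and localization).** *For a sufficiently large constant $C_1$, whp $\Pi(\mathcal G^c)\le \exp(-N)$. Moreover, uniformly over $\mathcal B\subset\mathcal G$,*
$$\Pi(\mathcal B)\le \exp\{o_P(N)\}\;\mathcal I^{-1}\int_{\mathcal B^+}\exp(\ell-\ell_0)\,dU\,d\delta.\tag{S5}$$

*Proof.* **Denominator.** Let $\pi$ be the untruncated prior density. Pad $\eta_0$ with zero columns, and let the rigid motion $\tau_*$ maximize $\pi(\tau\eta_0)$, with maximum $\pi_*$. Comparison with the identity shows that the translation part of $\tau_*$ is bounded independently of $R$. Rigid motions preserve Lebesgue measure. For motions with bounded translation and configurations of squared norm $O(N)$,
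$$\log\pi(\tau\eta)=\log\pi(\tau\eta_0)+o(N).\tag{S6}$$

Draw $\delta\sim\mathcal N(\delta^\star,J^{-1})$. Independently, draw the columns of $U$ from $\mathcal N(0,f(H))$, where $f$ is positive and continuous near $[-2,2]$. This configuration is regular, and by (S4) it has self-overlap $(\int f\,d\mu)I$. Its entries are polylogarithmic, so by (A4) the point $\tau_*\eta$ lies in the prior support whp. By Lemma S4, $\ell-\ell_0$ minus the log-density of this sampling law equals
$$\log\mathcal I_0+\frac{mN}2\Big\{\log2\pi+1+\int\log f\,d\mu+\int\lambda f\,d\mu-\frac12\Big(\int f\,d\mu\Big)^2\Big\}+o_P(N).$$

Take $f(\lambda)=(2+\kappa-\lambda)^{-1}+f_1(\lambda)$, where $f_1\ge0$ vanishes below $2-\kappa$ and $\int f_1d\mu=1$. As $\kappa\to0$, we have $\int f\,d\mu\to2$, $\int\lambda f\,d\mu\to3$ and $\liminf\int\log f\,d\mu\ge-\frac12$. A change of measure now shows that the integral of $\exp(\ell-\ell_0)\pi$ over the prior support is at least $\pi_*\mathcal I\exp\{-o_P(N)\}$. Here and below, volume is measured in the coordinates $(U,\delta)$.

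**Numerator.** Suppose the form (1) of $\eta$ lies in $\mathcal B$. Then $\tau\eta\in\mathcal B^+$ for a set of motions with bounded translation and Haar measure at least $N^{-C}$. Integrate over $\tau$, and use Fubini's theorem, the invariance of $\ell$ and (S6). This proves (S5). For an arbitrary set $\mathcal B$, the same bound holds with $\exp(CN)$ in place of $\exp\{o_P(N)\}\mathcal I^{-1}$.

**Localization.** Let $\|D\|_{\rm obs}^2=\sum_eD_e^2$. Since $D$ has bounded rank and bounded entries, (S1) and $\|\xi\|\le C\sqrt N$ give
$$\ell-\ell_0\le CN-c\|D\|_{\rm obs}^2.\tag{S7}$$
The prior expectation of $\exp(\ell-\ell_0)$ is at least $\exp(-CN\log N)$. It therefore suffices to consider the shells $j-1\le\|D\|_{\rm obs}/\sqrt N<j$ with $j\le C\sqrt{\log N}$.

On such a shell, centering shows that the intercepts are within $Cj$ of their true values in Euclidean norm, and that
$$\|ZZ^\top-Z_0Z_0^\top\|_F+\|ZB^\top-Z_0B_0^\top\|_F\le Cj\sqrt N.$$
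Projecting off $Z_0$ gives $\|Z_2Z_2^\top\|_F\le Cj\sqrt N$. Under (1), Lemma 5.4 of Tu et al. (2016) gives
$$\|Z_1-Z_0\|_F\le1.1\,\|Z_1Z_1^\top-Z_0Z_0^\top\|_F/\sigma_{\min}(Z_0)\le Cj.$$
Write $B=[B_1,B_2]$. Multiplying $ZB^\top-Z_0B_0^\top$ on the left by $Z_0^\top$ gives $\|B_1-B_0\|_F\le Cj$, and hence $\|Z_2B_2^\top\|_F\le Cj\sqrt N$. If $U_1$ and $U_2$ denote the node rows and attribute rows of $U$, we obtain
$$\|\delta\|_F^2+\operatorname{tr}\{U_1(I+U_2^\top U_2/N)U_1^\top\}\le Cj^2N.$$

For fixed $U_2$, this ellipsoid has volume at most $(Cj)^{CN}\det(I+U_2^\top U_2/N)^{-n/2}$. With $p=(n+q)/4$, the matrix-$t$ integral and (A1) give
$$\int\det(I+U_2^\top U_2/N)^{-p}dU_2=(\pi N)^{qm/2}\prod_{i=0}^{m-1}\frac{\Gamma(p-(q+i)/2)}{\Gamma(p-i/2)}\le C^N.$$
For any $L\ge0$, the part of the shell on which $\|U_2\|\ge L\sqrt N$ thus has posterior mass at most
$$(Cj)^{CN}\exp(-cj^2N)\,(1+L^2)^{-(n-q)/4}.$$
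Sum this bound over large $j$ with $L=0$. For the remaining $j$, take $L$ large. ∎

For $\kappa>0$, let $\nu_\kappa$ be the law under which $\delta\sim\mathcal N(\delta^\star,J^{-1})$ and, independently, the columns of $U$ are independent $\mathcal N(0,(2+\kappa-H)^{-1})$.

**Lemma S6 (Gaussian domination).**

*(a) A posterior draw is regular and has self-overlap $2I$.*

*(b) For every $c'>0$ and every sufficiently small fixed $\kappa$, whp*
$$\Pi(\mathcal B)\le \exp(c'N)\,\nu_\kappa(\mathcal B^+)+o(1)\qquad\text{uniformly over }\mathcal B\subset\mathcal G.$$

*Proof.* Fix $\epsilon$ and a partition, and consider configurations in $\mathcal G^+$.

**Step 1: decomposition.** Let
$$T=T_0\cup\{a:|u_a|>N^{1/8}\text{ or }|\delta_a|>N^{3/8}\}.$$
Then $|T\setminus T_0|\le CN^{3/4}$, so there are at most $\exp(CN^{3/4}\log N)$ possible sets $T$. Refine the partition by making each element of $T$ a singleton. Let $\mathcal V$ be the space of vectors constant on the refined cells, and let $P$ be the projection onto it. Its dimension is $o(N)$. Write
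$$U=\bar U+G,\qquad\delta=\bar\delta+h,\qquad\bar U=PU,\qquad\bar\delta=P\delta .$$
The rows $g_a$ and $h_a$ vanish on $T$. Let $\Sigma_a$ be the average of $g_bg_b^\top$ over the original cell of $a$. Put $\bar M=\bar U\bar U^\top+\bar\delta\bar X^\top+\bar X\bar\delta^\top$.

Call a pair *exceptional* if both units have $|u_a|>N^{1/8}$, or if one of them has $|\delta_a|>N^{3/8}$. On all other pairs $|D_{ab}|\le CN^{-1/8}$, so $\mathrm{KL}_e=(\frac12+o(1))w_eD_e^2$. On exceptional pairs we use only $\mathrm{KL}_e\ge cD_e^2$.

On each product of refined cells, the four summands of
$$\bar M_{ab}+(g_a^\top\bar u_b+h_a^\top\bar x_b)+(g_b^\top\bar u_a+h_b^\top\bar x_a)+g_a^\top g_b$$
are orthogonal. On exceptional pairs the last summand vanishes. The middle ones survive there only through the $O(N^{1/4})$ units with large $\delta_a$, and by (S2) their $\bar S$-weighted squares total $O(N^{3/4})$. Therefore
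$$\mathrm{KL}(\Theta)\ge c\sum_{a,b}\bar s_{ab}\bar M_{ab}^2+\tfrac12\sum_{a,b}\bar s_{ab}(g_a^\top\bar u_b+h_a^\top\bar x_b)^2+\tfrac14\Sigma\bullet\bar S\Sigma-C\epsilon N.\tag{S8}$$

Next we separate $h$ from $G$ by weighted least squares. Define
$$F_a=\Big(\sum_b\bar s_{ab}\bar x_b\bar x_b^\top\Big)^{-1}\sum_b\bar s_{ab}\bar x_b\bar u_b^\top,\qquad\rho_{ab}=\bar u_b-F_a^\top\bar x_b,$$
$$v_a=\sum_b\bar s_{ab}\rho_{ab}\rho_{ab}^\top,\qquad\zeta_a=\sum_bH_{ab}\rho_{ab},\qquad\tilde h_a=h_a+F_ag_a .$$
The matrices $F_a$ and $v_a$ are bounded and constant on the original cells. The map $(G,h)\mapsto(G,\tilde h)$ preserves volume and orthogonality to $\mathcal V$.

Put $\theta=(N/\dim\mathcal V)^{1/2}\to\infty$. Lemma S2 with $W=\theta I$ gives $\|PHP\|=o(1)$, uniformly in $T$. Combining this with (S8), we obtain
$$\begin{aligned}\ell-\ell_0\le{}&\tilde h\bullet y-\tfrac12\tilde h\bullet J\tilde h+\tfrac12G\bullet HG+G\bullet\zeta\\&-\tfrac12\Sigma\bullet v-\tfrac14\Sigma\bullet\bar S\Sigma-c\sum_{a,b}\bar s_{ab}\bar M_{ab}^2+C\epsilon N.\end{aligned}\tag{S9}$$

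**Step 2: a quadratic upper bound.** The matrices $\Sigma_a$ vanish on $T_0$ and are $O_\epsilon(1)$ elsewhere. Also $\sum_a\operatorname{tr}\Sigma_a\le CN$. Rounding to a grid, choose cell-constant $\Sigma^*$ and $V$, from a deterministic list of length $O_\epsilon(1)$, such that
$$\Sigma_a+\epsilon I\preceq\Sigma_a^*\preceq\Sigma_a+3\epsilon I,\qquad(S\Sigma^*)_a+v_a+\epsilon I\preceq V_a\preceq(\bar S\Sigma)_a+v_a+C\epsilon I.\tag{S10}$$
In particular $V_a\preceq CI$. Let $Q_a\succ0$ solve $Q_aV_aQ_a=\Sigma_a^*$, and put $\Lambda_a=Q_a^{1/2}V_aQ_a^{1/2}$. Then
$$Q_a(S\Sigma^*)_aQ_a\preceq\Sigma_a^*-\epsilon Q_a^2 .$$
Hence Lemma S3 applies to $(Q,\Sigma^*)$, and $\sum_a\operatorname{tr}Q_a\le CN/\sqrt\epsilon$. Choose $\epsilon'\le\epsilon$ so small that the error in Lemma S3 is at most $\epsilon N$, and set $K=Q^{-1}+SQ+\epsilon'I$.

The map $U\mapsto\zeta$ is left multiplication by a matrix $\mathcal R=\mathcal RP$ that is linear in $H$. Let
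$$\tilde H=P^\perp HP^\perp+P^\perp\mathcal R+\mathcal R^\top P^\perp,\qquad\text{so that}\qquad U\bullet\tilde HU=G\bullet HG+2G\bullet\zeta .$$
Since $\|F_a\|\le CN^{-1/2}\|U\|_F$, the map $H\mapsto\tilde H$ is bounded in both the Frobenius and the operator norm. We apply Lemma S2 to it with $W=QP^\perp+\theta P$, noting that $Q$ commutes with $P$.

The Frobenius bound gives $E\|P\tilde HU\|_F^2\le C\|U\|_F^2\dim\mathcal V/N$. Also $P^\perp\tilde HU=P^\perp(HG+\zeta)$, and row $a$ of $HG+\zeta$ is $\sum_bH_{ab}(g_b+\rho_{ab})$. So, whenever $\|U\|_F^2\le CN$,
$$U\bullet\tilde HU\le G\bullet Q^{-1}G+\sum_{a,b}s_{ab}(g_b+\rho_{ab})^\top Q_a(g_b+\rho_{ab})+o(N).$$
Replace $s_{ab}$ by $\bar s_{ab}$ in the terms containing $\rho_{ab}$. This costs $C\epsilon\sum_a\operatorname{tr}Q_a+o(N)$, and the cross terms then vanish. We conclude that
$$G\bullet HG+2G\bullet\zeta-G\bullet KG\le Q\bullet v+C\sqrt\epsilon N.\tag{S11}$$
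This holds for all $T$, all $Q$ on the list, and all $\bar U$ and $G\perp\mathcal V$ of squared norm at most $CN$.

**Step 3: integration.** Fix $T,\bar U,\bar\delta,\Sigma^*$ and $V$. The left side of (S11) is a concave quadratic in $G$. Expanding it around its maximizer on the ball $\|G\|_F^2\le CN$ gives
$$\int_{\rm ball}\exp\{\tfrac12G\bullet(H-K)G+G\bullet\zeta\}\,dG\le(2\pi)^{mN/2}\det(K-H)^{-1/2}\exp\{\tfrac12Q\bullet v+C\sqrt\epsilon N\}.$$
By interlacing, the restriction to $G\perp\mathcal V$ changes the log-determinant by only $o(N)$. Similarly, the integral over $\tilde h$ in (S9) is at most $\mathcal I_0\exp\{o(N)\}$.

From (S10),
$$\tfrac12K\bullet\Sigma+\tfrac12Q\bullet v\le\sum_a\operatorname{tr}\Lambda_a+C\epsilon N,\qquad\tfrac12\Sigma\bullet v+\tfrac14\Sigma\bullet\bar S\Sigma\ge\tfrac14\sum_a\operatorname{tr}\Lambda_a^2-C\epsilon N.$$
Let $\varphi_{ab}=\operatorname{tr}(Q_aQ_b)-\log\det(Q_aQ_b)-m\ge0$. Completing a square and using that $S$ is doubly stochastic,
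$$\operatorname{tr}\Lambda_a-\tfrac14\operatorname{tr}\Lambda_a^2=m-\tfrac14\|\Lambda_a-2I\|_F^2,\qquad\tfrac12\sum_a\log\det Q_a-\tfrac14Q\bullet SQ=-\tfrac14mN-\tfrac14\sum_{a,b}s_{ab}\varphi_{ab}.$$
By Lemma S3, the integral of $\exp(\ell-\ell_0)$ over the corresponding $(G,h)$ is therefore at most $\mathcal I\exp(C\sqrt\epsilon N-c\mathcal D)$, where the *defect* is
$$\mathcal D=\sum_a\|\Lambda_a-2I\|_F^2+\sum_{a,b}s_{ab}\varphi_{ab}+\sum_{a,b}\bar s_{ab}\bar M_{ab}^2 .$$

The pair $(\bar U,\bar\delta)$ ranges over a ball of dimension $o(N)$ and radius $C\sqrt N$. Integrating over it and summing over $T,\Sigma^*,V$ costs a factor $\exp\{o(N)\}$. Hence, for a large constant $C_2$,
$$\int_{\mathcal G^+\cap\{\mathcal D>C_2\sqrt\epsilon N\}}\exp(\ell-\ell_0)\le\mathcal I\exp(-\sqrt\epsilon N).\tag{S12}$$

**Step 4: configurations with small defect.** We show that $\mathcal D\le C_2\sqrt\epsilon N$ implies
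$$\sum_a\|\Sigma_a-2I\|+\|\bar U\|_F^2+\|\bar\delta\|_F^2=o_\epsilon(N).\tag{S13}$$

All but $o_\epsilon(N)$ units $a$ form a triangle with two nodes $b,b'$ on whose sides $\varphi=o_\epsilon(1)$. For such $a$, the matrices $Q_a$, $Q_b^{-1}$, $Q_{b'}$ and $Q_a^{-1}$ agree up to factors $1+o_\epsilon(1)$ in the semidefinite order. Thus $Q_a=I+o_\epsilon(1)$. The first term of $\mathcal D$ then shows that $V_a$ and $\Sigma_a^*$ equal $2I+o_\epsilon(1)$ for all but $o_\epsilon(N)$ units. Since $V_a\preceq CI$, (S10) gives
$$\sum_a\operatorname{tr}\Sigma_a^*+\sum_a\operatorname{tr}v_a\le\sum_a\operatorname{tr}V_a\le2mN+o_\epsilon(N).$$
This proves the claim about $\Sigma$. It also shows that $\operatorname{tr}v_a=o_\epsilon(1)$ for some node $a$, so that $\bar U=XF_a+o_\epsilon(\sqrt N)$ in Frobenius norm.

The linear constraints in (1) have coefficients that are constant on cells up to $O(\epsilon)$. They therefore hold for $(\bar U,\bar\delta)$ up to $O(\epsilon N)$. One of them reads $\sum_{b\le n}d_b^2x_b\bar u_b^\top=O(\epsilon N)$. By (A3) it forces $F_a=o_\epsilon(1)$, and hence $\|\bar U\|_F^2=o_\epsilon(N)$.

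The last term of $\mathcal D$ now shows that the node rows of $\bar\delta X^\top+X\bar\delta^\top$ have Frobenius norm $o_\epsilon(N)$. By (A3) and the node–node block, $\bar\delta=X\Omega+o_\epsilon(\sqrt N)$ on the nodes, with $\Omega$ antisymmetric. The centering constraint makes the first row of $\Omega$ equal to $o_\epsilon(1)$. For its lower block $\Omega_1$, the symmetry constraint gives $Z_0^\top Z_0\Omega_1+\Omega_1Z_0^\top Z_0=o_\epsilon(N)$. So $\Omega=o_\epsilon(1)$. The node–attribute block then controls the attribute rows of $\bar\delta$, which proves (S13).

**Step 5: conclusion.** By (S2) and the definition of $T$,
$$\sum_a|u_a|^3\le CN^{9/8}+CN^{1/4}\|\bar U\|_F^2,\qquad\sum_a|\delta_a|^3\le CN^{11/8}+CN^{1/2}\|\bar\delta\|_F^2 .$$
With a partition adapted to $\chi$, (S13) also makes $\sum_a\chi_a(u_a,\delta_a)$ and $\sum_a\chi_a(u_au_a^\top-2I)$ equal to $o_\epsilon(N)$. Part (a) follows from (S5) and (S12) on letting $\epsilon\to0$.

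Under (S13), the bound (S8) gives
$$\ell-\ell_0\le\delta\bullet y-\tfrac12\delta\bullet J\delta+\tfrac12U\bullet HU-mN+o_\epsilon(N),$$
and $\|U\|_F^2=2mN+o_\epsilon(N)$. By (S4), the right side is $\log\mathcal I$ plus the log-density of $\nu_\kappa$, up to $o_\epsilon(N)+o_\kappa(N)$. Part (b) follows from (S5) and (S12). ∎

From now on we restrict the prior to the deterministic set $\mathcal G$. This changes every quantity in Theorem 1 by $o_P(1)$, because whp $\Pi(\mathcal G^c)\le \exp(-N)$ and $\max_e|L_e|\le C\log^2N$. After normalization, the statistics of draws used below are bounded by $C(1+\|H\|)$. Their convergence in probability therefore implies convergence in mean, and convergence of their posterior expectations.

**Lemma S7 (Two posterior draws).** *For independent posterior draws $(U,\delta)$ and $(U',\delta')$, up to $o_P(N)$,*
$$\sum_e\xi_eD_e=(r+\tfrac32m)N,\qquad\sum_ew_eD_e^2=2(r+m)N,\qquad\sum_ew_eD_eD_e'=(r+\tfrac12m)N.$$
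*The two draws have overlap $\Phi=U^\top U'/N$, and $\Phi^\top\Phi\to I$ in probability.*

*Proof.* **Step 1: Gaussian concentration.** By Lemma S6(b), an estimate transfers to the posterior if under $\nu_\kappa$ it fails with exponentially small probability, at a rate independent of small $\kappa$. We use this for Gaussian linear and quadratic forms. A *fixed vector* below has norm $O(\sqrt N)$ and may depend on the data and on the other draw.

First, $(\delta-\delta^\star)\bullet J(\delta-\delta^\star)=rN+o_P(N)$, and $\delta-\delta^\star$ has inner product $o_P(N)$ with every fixed vector. Thus, up to $o_P(N)$,
$$\delta\bullet y=rN,\qquad\delta\bullet J\delta=2rN,\qquad\delta\bullet J\delta'=rN.$$
Second, $U\bullet(2+\kappa-H)U$ is $\chi^2_{mN}$ under $\nu_\kappa$. Together with Lemma S6(a), this gives $U\bullet HU=3mN+o_P(N)$. Lemma S4 now yields the first two formulas.

Fix a small $\omega>0$. Split $U=U^\uparrow+U^\downarrow$, where $U^\uparrow$ is the projection onto the eigenvectors of $H$ with eigenvalue above $2-\omega$. Under $\nu_\kappa$ the two parts are independent, and the covariance of $U^\downarrow$ has norm at most $1/\omega$. Hence each column of $U^\downarrow$ has inner product $o_P(N)$ with every fixed vector, even one that also depends on $U^\uparrow$.

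By (S4), $U^\downarrow$ has self-overlap $b_\omega I$, where
$$b_\omega=\int_{-2}^{2-\omega}(2-\lambda)^{-1}d\mu=1-O(\sqrt\omega).$$
It follows that
$$U^\uparrow\text{ has self-overlap }(2-b_\omega)I,\qquad\sum_a\chi_au_au_a'^\top=\sum_a\chi_au_a^\uparrow(u_a'^\uparrow)^\top+o_P(N).\tag{S14}$$

**Step 2: an upper bound on the overlap.** Fix a partition. Let $\Phi_a$ be the cell average of $u_bu_b'^\top$, and set $\Phi_a=0$ on $T_0$. By Lemma S6(a), the units of $T_0$ contribute $o_P(N)$. Apply Cauchy–Schwarz in (S14) and let $\omega\to0$. This gives $\|\Phi_a\|\le1+o_P(1)$. Lemma S4 and the spectral gap of $S$ give
$$\sum_ew_eD_eD_e'\le(r+\tfrac12m)N-\tfrac12\sum_a(m-\|\Phi_a\|_F^2)-c\sum_a\|\Phi_a-\Phi\|_F^2+C\epsilon N+o_P(N).\tag{S15}$$

**Step 3: the bound is attained.** This step is a leave-one-out form of the integration by parts that relates energy to overlap in spin glasses. It also underlies the unbiasedness of WAIC (Watanabe, 2010).

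Let $\sigma_e^2$ be the variance of $D_e$ under $\langle\cdot\rangle_{-e}$. Write $\mathcal E_e$ for any term bounded by $C\exp(C|\xi_e|)\langle|D_e|^3\rangle_{-e}$. The measure $\langle\cdot\rangle_{-e}$ is independent of $\xi_e$, and
$$\langle|D_e|^3\rangle\ge c\exp(-C|\xi_e|)\langle|D_e|^3\rangle_{-e}.$$
Hence Lemma S4 gives
$$\sum_eE|\mathcal E_e|\le C\sum_eE\langle|D_e|^3\rangle=o(N).\tag{S16}$$
Taylor expansion of $\langle f\rangle=\langle f\exp L_e\rangle_{-e}/\langle \exp L_e\rangle_{-e}$ gives
$$\langle D_e\rangle=\langle D_e\rangle_{-e}+\xi_e\sigma_e^2+\mathcal E_e,\qquad\mathrm{Var}_\Pi(D_e)=\sigma_e^2+\mathcal E_e .$$
Multiply the first relation by $\xi_e$, take expectations and sum over $e$:
$$E\Big\langle\sum_e\xi_eD_e\Big\rangle=E\Big\langle\sum_ew_eD_e^2\Big\rangle-E\Big\langle\sum_ew_eD_eD_e'\Big\rangle+o(N).$$
By Step 1, the last expectation is $(r+\frac12m)N+o(N)$.

The bounded variable $N^{-1}\sum_ew_eD_eD_e'$ thus has mean tending to $r+m/2$. By (S15) it is at most $r+m/2+o_P(1)$, so it converges to that value in probability. Both subtracted sums in (S15) then have mean absolute value $O(\epsilon N)+o(N)$. Letting $\epsilon\to0$ shows that the draws have overlap $\Phi$ and that $\|\Phi\|_F^2\to m$. Since $\|\Phi\|\le1+o_P(1)$, we obtain $\Phi^\top\Phi\to I$. ∎

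## S.3 Proof of Theorem 1 (First-Order Expansion of the Criteria)

Equalities between quantities of order $N$ are understood up to $o_P(N)$.

**Posterior means.** Lemmas S4 and S7 give
$$\langle\ell\rangle-\ell_0=(r+\tfrac32m)N-(r+m)N=\tfrac12mN.$$
Jensen's inequality gives $\sum_e|\langle D_e\rangle|^3=o_P(N)$. Therefore
$$2\,\mathrm{KL}(\bar\Theta)=\sum_ew_e\langle D_e\rangle^2=(r+\tfrac12m)N,\qquad\ell(\bar\Theta)-\ell_0=(\tfrac12r+\tfrac54m)N.$$
The formula for $\mathrm{DIC}_\Theta$ follows.

**WAIC and LOO.** Taylor expansion gives
$$\mathrm{Var}_\Pi(L_e)=\xi_e^2\,\mathrm{Var}_\Pi(D_e)+\mathcal E_e,\qquad\pm\log\langle \exp(\pm L_e)\rangle=\langle L_e\rangle\pm\tfrac12\mathrm{Var}_\Pi(L_e)+\mathcal E_e .$$
The matrix $(\xi_{ab}^2-w_{ab})$ has independent centered entries above the diagonal, with bounded fourth moments. Its norm is therefore $O_P(\sqrt N)$ (Latała, 2005). The entrywise square of $D-D'$ has bounded rank. By Lemma S4, its Frobenius norm has posterior mean $o_P(\sqrt N)$. Thus
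$$\sum_e(\xi_e^2-w_e)\mathrm{Var}_\Pi(D_e)=\tfrac12\Big\langle\sum_e(\xi_e^2-w_e)(D_e-D_e')^2\Big\rangle=o_P(N).$$
By (S16) and Lemma S7,
$$p_{\rm WAIC}=\sum_ew_e\mathrm{Var}_\Pi(D_e)=(r+\tfrac32m)N.$$
Both WAIC and LOO equal $-2\langle\ell\rangle+p_{\rm WAIC}=-2\ell_0+(r+\frac12m)N$.

**Alignment.** Let the reference be any point of $\mathcal G$. Taking it in the form (1) does not affect $\hat\Theta$. For a draw in $\mathcal G$, put $\mathcal A=Z^\top Z^{\rm ref}$, with blocks of sizes $k_0$ and $m$. By (1):

- $\mathcal A_{11}$ is a symmetric matrix with eigenvalues $\asymp N$, plus $O(1)$;
- $\mathcal A_{12}$ and $\mathcal A_{21}$ are $O(N^{1/4})$;
- $\mathcal A_{22}=O(\sqrt N)$.

The Procrustes matrix $O$ makes $O^\top\mathcal A$ symmetric positive semidefinite. Comparing its off-diagonal blocks gives
$$N\|O_{12}\|_F\le CN^{1/4}+C\sqrt N\|O_{21}\|_F.$$
Since $\|O_{12}\|_F=\|O_{21}\|_F$, both are $O(N^{-3/4})$. Up to $O(N^{-3/2})$, each diagonal block $O_{ii}$ is then an orthogonal polar factor of $\mathcal A_{ii}+O(N^{-1/2})$. In particular $O_{11}=I+O(1/N)$. So the aligned draw is within $O(1)$ of $(UO_{22},\delta)$ in Frobenius norm.

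**The aligned mean.** Let $(\hat U,\hat\delta)$ be the configuration of $\hat\eta$. It is regular, by Jensen's inequality. By Step 1 of Lemma S7, both $(\delta-\delta^\star)\bullet(\delta'-\delta^\star)$ and $(U^\downarrow)^\top U'^\downarrow$ are $o_P(N)$. Hence
$$\|\hat\delta-\delta^\star\|_F^2+\|\langle U^\downarrow O_{22}\rangle\|_F^2=o_P(N).$$
Hold one draw $U'$ fixed. By (S14) and $\Phi^\top\Phi\to I$,
$$\|U^\uparrow\Phi-U'^\uparrow\|_F^2\le C\sqrt\omega N+o_P(N).$$
Put $\bar O=\langle\Phi^\top O_{22}\rangle$, where the average is over $U$, so that $\|\bar O\|\le1+o_P(1)$. The last two displays give
$$\|\hat U-U'^\uparrow\bar O\|_F^2\le C\sqrt\omega N+o_P(N).$$

Let $\omega\to0$. Then $\hat U$ has self-overlap $\Psi=\bar O^\top\bar O$, and $\hat U\bullet H\hat U=2N\operatorname{tr}\Psi$. Lemma S4 gives
$$2\,\mathrm{KL}(\hat\Theta)=(r+\tfrac12\operatorname{tr}\Psi^2)N,\qquad\ell(\hat\Theta)-\ell_0=\{\tfrac12r+\operatorname{tr}(\Psi-\tfrac14\Psi^2)\}N.\tag{S17}$$

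Finally, let the reference be the draw $U'$ itself. Put $a_N=N^{-1}\sum_{a\le n}d_a^2\asymp1$. By Lemma S7, $\mathcal A_{22}=\sqrt N\{a_N\Phi+o_P(1)\}$. So $O_{22}=\Phi+o_P(1)$ and $\Psi\to I$. Substituting in (S17) gives the remaining entries of the table. ∎

## S.4 Proof of Theorem 2 (Selection) and Remark 1

Theorem 1 gives all comparisons among dimensions $k\ge k_0$.

For Remark 1, polynomially many draws all lie in $\mathcal G$ whp, so (S17) applies. Since $0\preceq\Psi\preceq(1+o_P(1))I$,
$$\ell(\hat\Theta)-\ell_0\le(\tfrac12r+\tfrac34m)N+o_P(N),$$
with equality when $m=0$. Lowering $\ell(\hat\Theta)$ raises AIC and lowers $\mathrm{DIC}=2\ell(\hat\Theta)-4\langle\ell\rangle$. Both comparisons therefore persist.

It remains to exclude $k<k_0$ in part (a). Center the network block and apply the Eckart–Young theorem. With (A3), this gives $\|D\|_{\rm obs}^2\ge cN^2$ for every bounded parameter of dimension $k$. By (S7), whp $\ell-\ell_0\le-c_1N^2$ for all such parameters, including $\hat\eta$. This handles AIC. By Jensen's inequality, LOO and $\mathrm{DIC}_\Theta$ are both at least $-2\langle\ell\rangle$, which handles them too.

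For WAIC we use two bounds, valid for any constant $b>0$:
$$\begin{aligned}\log\langle \exp L_e\rangle&\le\langle \exp L_e-1\rangle,\\ \log\langle \exp L_e\rangle&\le\langle L_e\rangle+C_b\mathrm{Var}_\Pi(L_e)+C(1+|\xi_e|)1\{|\xi_e|>b\},\end{aligned}$$
where $C_b\ge1$. Choose $b$ so that whp the last terms sum to at most $c_1N^2/2$. Average the two bounds with weights $1-1/C_b$ and $1/C_b$. This gives
$$-\tfrac12\mathrm{WAIC}-\ell_0\le\sup_\eta\Big|\sum_e(\exp L_e-1)\Big|-\frac{c_1N^2}{2C_b}.$$

For fixed $\eta$, the summands in the supremum are independent and centered. Truncate them at $|\xi_e|\le b'$. Hoeffding's inequality and a net of size $\exp(CN\log N)$ show that the centered truncated sum is uniformly $o_P(N^2)$. The expected remainder is at most $C\sum_eE[\exp(C|\xi_e|)1\{|\xi_e|>b'\}]$, which is an arbitrarily small multiple of $N^2$ for large $b'$. Hence $\mathrm{WAIC}+2\ell_0\ge cN^2$ whp. ∎

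## S.5 Proof of Theorem 3 (Reproducibility of Superfluous Dimensions)

We have $Z_2^\top Z_2'=N^{-1/2}\sum_{a\le n}d_a^2u_au_a'^\top$. Lemmas S6(a) and S7, with the weight $\chi_a=\iota_ad_a^2$, give
$$Z_2^\top Z_2=a_N\sqrt N\{2I+o_P(1)\},\qquad Z_2^\top Z_2'=a_N\sqrt N\{\Phi+o_P(1)\}.$$
The canonical correlations are the singular values of $\Phi/2+o_P(1)$, and $\Phi^\top\Phi\to I$. ∎

## References

Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18.

Bai, Z., Choi, K. P., and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics*, 46.

Baik, J. and Lee, J. O. (2016). Fluctuations of the free energy of the spherical Sherrington–Kirkpatrick model. *Journal of Statistical Physics*, 165.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234.

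Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34.

Celeux, G., Forbes, F., Robert, C. P., and Titterington, D. M. (2006). Deviance information criteria for missing data models. *Bayesian Analysis*, 1.

Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. *Biometrika*, 109.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 97.

Kosterlitz, J. M., Thouless, D. J., and Jones, R. C. (1976). Spherical model of a spin-glass. *Physical Review Letters*, 36.

Landa, B., Zhang, T. T. C. K., and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM Journal on Mathematics of Data Science*, 4.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society*, 133.

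Lee, S., Kim, I.-K., and Jin, I. H. (2026). Issue-specific polarization and cohesion in a multi-party legislature. arXiv:2603.01081.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121.

Li, T., Levina, E., and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika*, 107.

Loyal, J. D. and Chen, Y. (2025). A spike-and-slab prior for dimension selection in generalized linear network eigenmodels. arXiv:2309.11654.

Lv, B., Tang, Y., and Zhang, S. (2025). A cumulative ordered spike-and-slab prior for adaptive dimension selection in joint latent space models. arXiv:2509.18580.

Ma, Z., Ma, Z., and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research*, 21.

Mukherjee, S. S. (2023). Consistent model selection in the spiked Wigner model via AIC-type criteria. arXiv:2307.12982.

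Pourkamali, F. and Macris, N. (2022). Mismatched estimation of symmetric rank-one matrices under Gaussian noise. *International Zurich Seminar on Information and Communication*.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association*, 88.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P., and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society, Series B*, 64.

Subag, E. (2023). TAP approach to multispecies spherical spin glasses II: The free energy of the pure models. *Annals of Probability*, 51.

Talagrand, M. (1996). A new look at independence. *Annals of Probability*, 24.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *International Conference on Machine Learning*.

Wang, Z. and Wang, J. (2026). Fission cross-validation for binary networks. arXiv:2612.01092.

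Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *Journal of Machine Learning Research*, 11.

Xiao, X. and Rabe-Hesketh, S. (2026). A parameterization-invariant DIC. arXiv:2605.27844.

Zhang, X., Xu, G., and Zhu, J. (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika*, 109.
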